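\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\def\dif{{\mathrm d}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mB{{\mathbb B}}
\def\sF{{\mathscr F}}
\def\sE{{\mathscr E}}
\def\sG{{\mathscr G}}
\def\sK{{\mathscr K}}
\def\sP{{\mathscr P}}
\def\sQ{{\mathscr Q}}
\def\sT{{\mathsf T}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{\bf McKean--Vlasov equations with rapidly oscillating oblique
subgradients: averaging and trapping at corners}
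\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study McKean--Vlasov equations with oblique subgradients
$H(t/\eps)\partial I_D$. Here $D\subset\mR^m$, $m\ge2$, is a convex body, $H$ is a
periodic, symmetric, positive definite matrix of class $C^2$, the coefficients are
Lipschitz and the noise is nondegenerate. As $\eps\to0$, the direction of reflection
is governed by the geometric mean $F$ of the norms $\la H(t)p,p\ra^{1/2}$. If $m=2$
and $F$ is convex, or if $F^2$ is a quadratic form, we prove an averaging principle in
mean square for every $D$, with no regularity of the boundary. In all other cases
there is a simplex in which, for the solution started at a vertex, the total variation
of the reflection tends to infinity. For $m\ge3$ the solution is moreover trapped at
that vertex, and this can happen with $H$ arbitrarily close to the identity. In the
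plane, the ellipticity ratio $3+2\sqrt2$ is the exact threshold up to which $F$ is
always convex.
\end{abstract}

\section{Introduction}

Multivalued stochastic differential equations (MSDEs) describe random motions under
convex constraints. Their basic form is
\begin{equation}\label{msde}
\dif x(t)+\partial\Pi(x(t))\dif t\ni f(x(t))\dif t+g(x(t))\dif B(t),
\end{equation}
where $\partial\Pi$ is the subdifferential of a convex function. When $\Pi$ is the
indicator $I_D$ of a convex set, \eqref{msde} is the normally reflected equation of
Tanaka \cite{T}. The general case was solved by C\'epa \cite{C}.

Gassous, R\u a\c scanu and Rotenstein \cite{GRR} replaced $\partial\Pi$ by the
\emph{oblique subgradient} $H\partial\Pi$, with $H$ symmetric and positive definite.
In contrast with the oblique reflection of Lions and Sznitman \cite{LS}, this needs no
smoothness of the boundary. Wu, Hu and Yuan \cite{WHY} introduced the McKean--Vlasov
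version of these equations. A time-dependent matrix $H(t)$ appears twice in their
work: in the controlled system, and as the result of straightening a moving
constraint. The estimates for such a matrix rest on the form $\la H^{-1}(t)x,x\ra$,
and their constants grow with $\sup|H'|$. They give no information when $H$ varies
quickly.

Quickly varying coefficients are the subject of the averaging principle. For MSDEs it
has been established when the drift and the diffusion coefficient oscillate and the
multivalued term is fixed; see, for example, \cite{NWX,Q}. We ask what happens when the
oblique matrix oscillates. Thus we let $\eps\to0$ in
\begin{equation}\label{eq}
\begin{cases}
\dif x^\eps(t)+H(t/\eps)\partial I_D(x^\eps(t))\dif t\ni
f(x^\eps(t),\mu^\eps_t)\dif t+g(x^\eps(t),\mu^\eps_t)\dif B(t),\\
x^\eps(0)=x_0\in D,
\end{cases}
\end{equation}
where $\mu_t^\eps$ is the law of $x^\eps(t)$, $H$ has period $1$, and $D\subset\mR^m$,
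$m\ge2$, is a convex body, that is, a compact convex set with interior points.

If $\partial I_D$ were replaced by its Moreau--Yosida approximation, classical
averaging would replace $H$ by $\bar H=\int_0^1H(t)\dif t$. This cannot be the answer
for \eqref{eq}, because multiplying $H$ by a positive scalar function changes $\bar H$
and does not change $x^\eps$. The relevant mean is
\begin{equation}\label{F}
F(p)=\exp\Big(\frac12\int_0^1\log\la H(t)p,p\ra\dif t\Big),\qquad
\frac{\nabla F(p)}{F(p)}=\int_0^1\frac{H(t)p}{\la H(t)p,p\ra}\dif t ,
\end{equation}
and at a boundary point with outer normal $n$ the averaged push has the direction
$-\nabla F(n)$. In general this is no longer an oblique subgradient, and it may behave
badly at corners.

Our contributions are the following. Throughout, $f$ and $g$ are Lipschitz, $gg^*$ is
uniformly positive definite, and $H$ is of class $C^2$ and depends on time only.
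\begin{itemize}
\item Under a condition of completely-S type on $D$ and $F$, which always holds when
$\partial D$ is $C^1$, the solutions are tight and every limit point solves the
averaged equation (Theorem \ref{tight}).
\item If $m=2$ and $F$ is convex, or if $F^2$ is a quadratic form, then for
\emph{every} convex body $x^\eps$ converges in mean square to the unique strong
solution of the averaged equation, and the total variation of the reflection stays
bounded in probability (Theorem \ref{strong}). In the plane this covers all $H$ with
ellipticity ratio at most $3+2\sqrt2$, and this constant is optimal.
\item These conditions on $F$ are also necessary. If they fail, there is a simplex
with vertex $x_0$ in which the total variation of the reflection tends to infinity.
For $m\ge3$ the simplex can be chosen so that $x^\eps$ converges to the constant $x_0$
(Theorem \ref{trap}). This occurs for matrices with $\bar H=I$ that are arbitrarily
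close to $I$.
\end{itemize}

The closest earlier results are of two kinds. Oscillating Neumann and oblique boundary
conditions have been homogenized for flat or smooth limiting boundaries
\cite{A,BDLS,CK}. Our computation in a half-space is an elementary instance of this,
and the new part of the problem lies at the edges and corners. For \emph{fixed}
directions of reflection in a wedge, absorption at the vertex and the loss of the
semimartingale property were discovered by Varadhan and Williams \cite{VW,W}, and the
completely-S condition comes from the theory of reflected Brownian motion in polyhedra
\cite{RW,DW}. Invariance principles under that condition, such as \cite{KW}, ask the
approximating directions to be close to the limiting ones, which they are not in
\eqref{eq}. Our main step, Lemma \ref{corr}, therefore studies the domain as seen from
the particle on the scale $\sqrt\eps$. It shows by induction on the dimension that all
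stationary states of this process are carried by half-spaces.

Section 2 fixes the notation and the notions of solution. Section 3 proves the
averaging principle. Section 4 proves the converse and gives examples. The letter $C$
stands for constants that do not depend on $\eps$ and may change from line to line.

\section{Notations, convex sets and solutions}

\subsection{Notations}
$B$ is a $d$-dimensional Brownian motion on a filtered space
$(\Omega,\sF,\{\sF_t\},P)$ satisfying the usual conditions. $\sP_2(\mR^m)$ is the space
of probability measures with finite second moment, with the Wasserstein distance
$W_2$. Open and closed balls are written $\mB(x,r)$ and $\bar\mB(x,r)$, and
$\updownarrow\! k\!\updownarrow_t$ is the variation of $k$ on $[0,t]$. The function $F$
in \eqref{F} is even and positively homogeneous of degree one. On $\mR^m\setminus\{0\}$
it is positive and real analytic, and $\la p,\nabla F(p)\ra=F(p)$.

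\subsection{Subdifferentials of indicator functions}
Let $K\ne\mR^m$ be closed and convex with $\Int K\neq\emptyset$. Then $\partial I_K(z)$
is the cone of outer normals of $K$ at $z$. A boundary point is \emph{regular} if it
has only one outer unit normal, which we then call a \emph{regular normal}. Let
$\Gamma_K$ be the closure of the set of all regular normals of $K$. For
$\xi\in\partial D$, let $\Gamma(\xi)$ be the set of limits of regular normals of $D$ at
points tending to $\xi$. It is a nonempty compact subset of $\partial I_D(\xi)$ and
lies in an open hemisphere. For a polytope it consists of the normals of the facets
through $\xi$.

Let $\sK$ be the family of closed convex sets containing $0$. We write $K_n\to K$ if
$\dist(\cdot,K_n)\to\dist(\cdot,K)$ locally uniformly. This makes $\sK$ a compact
metrizable space. We use the following standard facts, for $K$ as above (for (a), see
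\cite[Theorems 18.8 and 25.5]{R}).
\begin{itemize}
\item[(a)] Regular points are dense in $\partial K$, and $K$ is the intersection of its
supporting half-spaces at regular points.
\item[(b)] If $K_n\to K$, each compact subset of $\Int K$ lies in $\Int K_n$ for large
$n$. Each $z\in\partial K$ is a limit of regular points $z_n\in\partial K_n$, and if $z$
is regular, the normals at $z_n$ converge to the normal at $z$.
\end{itemize}

\subsection{Solutions of Eq.\,\eqref{eq} and of the averaged equation}

\begin{defn}
Let $M$ be a continuous matrix function and $w$ a continuous path with $w(0)\in K$. A
continuous pair $(z,k)$ solves the Skorohod problem $\mathrm{SP}(K,M,w)$ if $z(t)\in K$,
$k(0)=0$, $\ell(t):=\,\updownarrow\! k\!\updownarrow_t<\infty$,
$\dif k/\dif\ell\in\partial I_K(z(t))$ for $\dif\ell$-a.e.\ $t$, and
\[
z(t)+Y(t)=w(t),\qquad Y(t):=\int_0^tM(r)\dif k(r).
\]
An adapted pair $(x^\eps,k^\eps)$ solves \eqref{eq} if it solves
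$\mathrm{SP}(D,H(\cdot/\eps),w^\eps)$, where
$w^\eps=x_0+\int_0^\cdot f(x^\eps,\mu^\eps_t)\dif t+\int_0^\cdot g(x^\eps,\mu_t^\eps)\dif B$.
We write $Y^\eps$ and $\ell^\eps$ for the corresponding $Y$ and $\ell$.
\end{defn}

For $\xi\in\partial D$ let $\mathcal C(\xi)$ be the closed convex cone generated by
$\{\nabla F(n):n\in\Gamma(\xi)\}$. For $\xi\in\Int D$ put $\mathcal C(\xi)=\{0\}$.

\begin{defn}
A continuous adapted pair $(x,Y)$ solves the \emph{averaged equation} if $x(t)\in D$,
$Y$ has finite variation, $\dif Y/\dif\!\updownarrow\! Y\!\updownarrow\,\in\mathcal C(x(t))$
for $\dif\!\updownarrow\! Y\!\updownarrow$-a.e.\ $t$, and
\begin{equation}\label{av}
x(t)+Y(t)=x_0+\int_0^tf(x(s),\mu_s)\dif s+\int_0^tg(x(s),\mu_s)\dif B(s),
\end{equation}
where $\mu_s$ is the law of $x(s)$. The solution is \emph{strong} if it is adapted to
the augmented filtration of $B$, and \emph{weak} if the filtered space and $B$ are part
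of the solution.
\end{defn}

\section{Main Results}

The following assumptions are in force in the rest of the paper.
\begin{itemize}
\item[(A1)] For some $L>0$ and all $x,y\in\mR^m$, $\mu,\nu\in\sP_2(\mR^m)$,
\[|f(x,\mu)-f(y,\nu)|+|g(x,\mu)-g(y,\nu)|\le L(|x-y|+W_2(\mu,\nu)).\]
\item[(A2)] $H:\mR\to\mR^{m\times m}$ is $C^2$, $1$-periodic and symmetric, and
$a_HI\le H(t)\le b_HI$ with $a_H>0$. We call $b_H/a_H$ the ellipticity ratio.
\item[(A3)] $gg^*\ge a_gI$ for some $a_g>0$.
\end{itemize}

By \cite[Theorem 2]{GRR}, the Skorohod problem with a continuous input and a
symmetric, uniformly elliptic $C_b^2$ matrix field is solvable in $K$, provided that
every point of $K$ is within a bounded distance of a ball of fixed radius contained in
$K$. Taking time as an extra coordinate, this covers the matrices $H(s+\cdot)$ and
$H(\cdot/\eps)$ and all the sets in which we need existence. The solution is unique, by
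monotonicity of $\partial I_K$ and Gronwall's inequality for
$\la H^{-1}(z-z'),z-z'\ra$. It\^o's formula for the same form makes the Picard
iteration for \eqref{eq} converge. Thus, for each $\eps$, \eqref{eq} has a unique strong
solution on $[0,\infty)$. With the flow $\mu^\eps$ frozen, it is a strong Markov
process.

For points of $D$ and measures on $D$, the coefficients $f$ and $g$ are bounded. Let
$\sG$ be the compact set of the values that $g$ takes there.

\begin{defn}
Let $\Gamma$ be a nonempty compact set of unit vectors. A vector $p$ is
\emph{admissible} for $\Gamma$ if $\la p,\nabla F(n)\ra>0$ for all $n\in\Gamma$. We call
$\Gamma$ an \emph{S-set} if it lies in an open hemisphere and, for every nonempty closed
$\Gamma'\subset\Gamma$, some $v\in\conv\Gamma'$ is admissible for $\Gamma'$. We say that
(S) holds at $\xi\in\partial D$ if $\Gamma(\xi)$ is an S-set.
\end{defn}

A singleton is an S-set, so (S) holds at every regular point.

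We now describe the motion on the scale $\sqrt\eps$. For an S-set $\Gamma$, let
\[
\sE(\Gamma)=\{e=(s,G,K)\in(\mR/\mathbb Z)\times\sG\times\sK:\
\Int K\ne\emptyset,\ 0\in\partial K,\ \Gamma_K\subset\Gamma\}.
\]
Fix $o$ with $\la n,o\ra\le-1$ for all $n\in\Gamma$. By (a), these sets $K$ satisfy
\begin{equation}\label{ball}
K+\bar\mB(\lambda o,1)\subset K\qquad(\lambda\ge1).
\end{equation}
By \eqref{ball} and (b), $\sE(\Gamma)$ is compact. Given $e=(s,G,K)\in\sE(\Gamma)$, let
$(z,k)$ solve $\mathrm{SP}(K,H(s+\cdot),GB)$ and put
\[
\sigma_0=0,\qquad\sigma_{i+1}=\inf\{t\ge\sigma_i+1:z(t)\in\partial K\},\qquad
e_i=(s+\sigma_i,G,K-z(\sigma_i)).
\]
The $\sigma_i$ are finite because $K$ lies in a half-space, and $k$ is constant on
$[\sigma_i+1,\sigma_{i+1}]$. The sequence $(e_i)$ is a Markov chain on $\sE(\Gamma)$. We
denote its transition operator by $\sT$ and set $b_p(e)=\mE_e\la p,Y(1)\ra$.

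\begin{lem}\label{stab}
Let $K_n\in\sK$ contain $\bar\mB(o_n,1)$, with $(o_n)$ bounded. Let
$w_n=\int_0^\cdot\alpha_n\dif t+\int_0^\cdot\beta_n\dif B_n$, where the $B_n$ are
Brownian motions and $\alpha_n,\beta_n$ are progressive and uniformly bounded. Let the
adapted pair $(z_n,k_n)$ solve $\mathrm{SP}(K_n,H(s_n+\cdot),w_n)$.
\begin{itemize}
\item[\rm(i)] For each $t$, every moment of $\sup_{r\le t}|z_n(r)|+\ell_n(t)$ is bounded
uniformly in $n$.
\item[\rm(ii)] Suppose also that $s_n\to s$, $K_n\to K$, $(s,G,K)\in\sE(\Gamma)$, and
$\mE\int_0^t(|\alpha_n|^2+|\beta_n-G|^2)\dif r\to0$ for all $t$. Let
$\sigma^n=\inf\{t\ge1:z_n(t)\in\partial K_n\}$. Then $(Y_n(1),\sigma^n,z_n(\sigma^n))$
converges in law to $(Y(1),\sigma_1,z(\sigma_1))$.
\end{itemize}
In particular, $\sT$ is Feller and $b_p$ is continuous.
\end{lem}

\begin{proof}
(i) Apply It\^o's formula to $\la H^{-1}(s_n+t)(z_n-o_n),z_n-o_n\ra$. The reflection
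contributes $-2\la z_n-o_n,\dif k_n\ra\le-2\dif\ell_n$. The Burkholder--Davis--Gundy
(BDG) and Gronwall inequalities give the bounds.

(ii) Realize $(z,k)$ with the input $w=GB_n$, and put $\Delta=Y_n-Y=(w_n-w)-(z_n-z)$.
Since $\dif k_n$ and $\dif k$ are normal to $K_n$ and $K$,
\[
\la\Delta,\dif k_n-\dif k\ra\le
\big(|w_n-w|+\dist(z,K_n)+\dist(z_n,K)\big)(\dif\ell_n+\dif\ell).
\]
Moreover,
\[
\dif\la H^{-1}(s+t)\Delta,\Delta\ra\le C|\Delta|^2\dif t
+2\la\Delta,\dif k_n-\dif k\ra+C|s_n-s|\,|\Delta|\dif\ell_n .
\]
By (i) and Gronwall's inequality, $\Delta$ and $z_n-z$ tend to $0$ locally uniformly in
probability. On $[1,\sigma^n]$ we have $z_n=z_n(1)+w_n-w_n(1)$. The path $z(1)+w-w(1)$
lies in $\Int K$ on $[1,\sigma_1)$. Almost surely it leaves a supporting half-space of
$K$ immediately after $\sigma_1$. Together with (b), this gives
$\sigma^n-\sigma_1\to0$ in probability.
\end{proof}

\begin{lem}\label{corr}
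Let $\Gamma$ be an S-set and let $p$ be admissible for $\Gamma$. Then there is a
continuous function $u$ on $\sE(\Gamma)$ such that $b_p+\sT u-u>0$.
\end{lem}

\begin{proof}
Let $\sE_j(\Gamma)$ be the set of those $e$ for which $\Gamma_K$ spans a space of
dimension at most $j$. It is invariant for the chain, and compact by (b). In
$\sE_1(\Gamma)$ every $K$ is a half-space, and $\sE_m(\Gamma)=\sE(\Gamma)$. We prove by
induction on $j$:
\begin{itemize}
\item[$(*_j)$] for every S-set $\Gamma$, every invariant probability on $\sE_j(\Gamma)$
is carried by $\sE_1(\Gamma)$.
\end{itemize}
The statement $(*_1)$ is trivial.

\emph{Step 1: half-spaces.} Let $K=\{z:\la n,z\ra\le0\}$. By the one-dimensional
Skorohod lemma, $\Lambda(t):=\la n,Y(t)\ra=\max_{r\le t}\la n,GB(r)\ra$. Let $(T_a)$ be
the inverse of $\Lambda$, a stable subordinator. Then
\[
\la p,Y(t)\ra=\int_0^{\Lambda(t)}\psi(s+T_a)\dif a,\qquad
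\psi(t):=\frac{\la p,H(t)n\ra}{\la n,H(t)n\ra}.
\]
For an integer $l\ne0$, $|\mE\exp(2\pi\mathrm ilT_a)|$ decays exponentially in $a$.
Hence $A^{-1}\int_0^A\exp(2\pi\mathrm ilT_a)\dif a\to0$ in $L^2$ as $A\to\infty$.
Approximating $\psi$ uniformly by trigonometric polynomials, we get
$A^{-1}\int_0^A\psi(s+T_a)\dif a\to\int_0^1\psi$ in $L^2$. Also, $\Lambda(\sigma_N)$ is
a sum of $N$ independent copies of $\Lambda(1)$. The law of large numbers and \eqref{F}
give
\begin{equation}\label{half}
\frac1N\sum_{i<N}\sT^ib_p(e)=\frac1N\mE_e\la p,Y(\sigma_N)\ra\longrightarrow
\mE_e\Lambda(1)\,\frac{\la p,\nabla F(n)\ra}{F(n)}>0 .
\end{equation}

\emph{Step 2: if $(*_j)$ holds, there is a continuous $u$ on $\sE(\Gamma)$ with
$b_p+\sT u-u>0$ on $\sE_j(\Gamma)$.} By $(*_j)$, \eqref{half} and bounded convergence,
$\int b_p\dif\pi>0$ for every invariant probability $\pi$ on $\sE_j(\Gamma)$. It follows
that $\sum_{i<N}\sT^ib_p>0$ on $\sE_j(\Gamma)$ for some $N$. Indeed, if this failed at
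a point $e^N$ for every $N$, a limit point of $N^{-1}\sum_{i<N}\delta_{e^N}\sT^i$ would
be an invariant probability with $\int b_p\dif\pi\le0$. The function
$u=N^{-1}\sum_{i<N}\sum_{l<i}\sT^lb_p$ satisfies
$b_p+\sT u-u=N^{-1}\sum_{i<N}\sT^ib_p$.

It remains to deduce $(*_j)$ from $(*_{j-1})$ for $j\ge2$. Let
$\sQ\subset\sE_j(\Gamma)\setminus\sE_{j-1}(\Gamma)$ be compact. We shall show that from
each $e=(s,G,K)\in\sQ$ the mean return time to $\sQ$ is infinite. By Kac's lemma, the
integral over $\sQ$ of the mean return time against an invariant probability $\pi$ is
at most $1$. So $\pi(\sQ)=0$ for all such $\sQ$, and $(*_j)$ follows from $(*_{j-1})$.

\emph{Step 3: the set $K$ seen from far away.} Let $V$ be the span of $\Gamma_K$, and
let $y_V$ denote the orthogonal projection of $y$ on $V$. By (a), $K=K+V^\perp$. Suppose
that $y^n\in\partial K$, $|y^n_V|\to\infty$, $y_V^n/|y_V^n|\to\theta$ and $K-y^n\to K'$.
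Each $K-y^n$ contains the segment $[-y^n_V,0]$. It also contains the ray $\mR_+\theta$,
since $\theta$ is a recession direction of $K$. Hence $K'$ contains the line
$\mR\theta$, and $\Gamma_{K'}\subset\Gamma_K\cap\theta^\perp$ spans a space of dimension
less than $j$.

Now $\Gamma_K$ is an S-set. Choose $v\in\conv\Gamma_K$ admissible for $\Gamma_K$, and let
$u$ be given by Step 2 for $\Gamma_K$, $v$ and $j-1$. By the last paragraph and
compactness, there is $R$ such that every $e'=(s',G,K-y)$ with $y\in\partial K$ and
$|y_V|\ge R$ satisfies
\begin{equation}\label{far}
e'\notin\sQ,\qquad (b_v+\sT u-u)(e')\ge0 .
\end{equation}
Let $\nu=\min\{i\ge1:|z(\sigma_i)_V|<R\}$ and $\tau=\sigma_\nu$. The return time to $\sQ$
is at least $\nu$. Assume, for a contradiction, that $\mE\nu<\infty$. Then
$\mE\ell(\tau)\le C\mE\nu<\infty$ by Lemma \ref{stab}(i).

\emph{Step 4: $\mE\sqrt\tau<\infty$.} Since $j\ge2$, $K$ has two linearly independent
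regular normals $n_1,n_2$. For suitable constants $h_1,h_2$, the process
$\zeta=(h_1-\la n_1,z\ra,h_2-\la n_2,z\ra)$ takes values in $[1,\infty)^2$. Its
martingale part is a nondegenerate planar Brownian motion. On this quadrant the
function $\zeta_1+\zeta_2-|\zeta|$ is nonnegative and Lipschitz, and its Hessian has the
eigenvalues $0$ and $-1/|\zeta|$. It\^o's formula gives
\[\mE\int_0^\tau|\zeta|^{-1}\dif t\le C(1+\mE\ell(\tau))<\infty.\]
By the Cauchy--Schwarz and BDG inequalities, for every $N$,
\[
\big(\mE\sqrt{\tau\wedge N}\big)^2\le
\mE\sup_{t\le\tau\wedge N}|\zeta(t)|\cdot\mE\int_0^\tau\frac{\dif t}{|\zeta|}
\le C\big(1+\mE\sqrt{\tau\wedge N}\big).
\]
Thus $\mE\sqrt\tau<\infty$, and $B(\cdot\wedge\tau)$ is a uniformly integrable
martingale.

\emph{Step 5: the contradiction.} We have $v\in V$ and $|v|\le1$. By optional stopping
and \eqref{far}, almost surely,
\begin{align*}
-R\le\mE[\la v,z(\tau)\ra\,|\,\sF_1]
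&=\la v,z(1)\ra-\mE\Big[\sum_{1\le i<\nu}b_v(e_i)\,\Big|\,\sF_1\Big]\\
&\le\la v,z(1)\ra+\mE[u(e_\nu)-u(e_1)\,|\,\sF_1].
\end{align*}
So $\la v,z(1)\ra\ge-R-2\|u\|_\infty$ almost surely. However, for every $\lambda>0$ the
event $\{\sup_{t\le1}|GB(t)-\lambda to|\le1\}$ has positive probability. On this event
$GB(t)+o\in K$ for $t\le1$, by \eqref{ball}. Hence $\Delta=z-GB-o$ satisfies
$\dif\la H^{-1}\Delta,\Delta\ra\le C|\Delta|^2\dif t$, and $|z(1)-\lambda o|\le C$ with $C$
independent of $\lambda$. Since $\la v,o\ra\le-1$, we get $\la v,z(1)\ra\le C-\lambda$
with positive probability, which is impossible for large $\lambda$.

This proves $(*_j)$ for all $j$. Step 2 with $j=m$ completes the proof.
\end{proof}

We return to Eq.\,\eqref{eq}.

\begin{lem}\label{path}
Let {\rm(S)} hold at $\xi\in\partial D$, and let $p$ be admissible for $\Gamma(\xi)$.
There are $r,c>0$ such that, for each $T$, with probability tending to $1$ as
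$\eps\to0$,
\begin{equation}\label{key}
\la p,Y^\eps(t)-Y^\eps(s)\ra\ge c\,(\ell^\eps(t)-\ell^\eps(s))-\eps^{1/5}
\end{equation}
for all $0\le s<t\le T$ with $x^\eps([s,t])\subset\mB(\xi,r)$.
\end{lem}

\begin{proof}
Take $u$ from Lemma \ref{corr}, with $b_p+\sT u-u\ge2c_0>0$ on $\sE(\Gamma(\xi))$, and
extend it continuously to $(\mR/\mathbb Z)\times\sG\times\sK$. Let $\tau_0$ be the first
time $x^\eps$ hits $\partial D$, and
$\tau_{i+1}=\inf\{t\ge\tau_i+\eps:x^\eps(t)\in\partial D\}$. These times are finite by
(A3), and $\ell^\eps$ grows only on the \emph{blocks} $[\tau_i,\tau_i+\eps]$. Put
\begin{align*}
e_i^\eps&=\big(\tau_i/\eps,\ g(x^\eps(\tau_i),\mu^\eps_{\tau_i}),\
\eps^{-1/2}(D-x^\eps(\tau_i))\big),\\
\lambda_i&=\eps^{-1/2}\big(\ell^\eps(\tau_i+\eps)-\ell^\eps(\tau_i)\big),\\
\zeta_i&=\eps^{-1/2}\la p,Y^\eps(\tau_i+\eps)-Y^\eps(\tau_i)\ra+u(e^\eps_{i+1})-u(e^\eps_i).
\end{align*}
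If $\bar\mB(a,r_D)\subset D$, $y\in D$ and $\eps\le r_D^2$, then $\eps^{-1/2}(D-y)$
contains the unit ball centred at $(a-y)/r_D$. So Lemma \ref{stab}(i) applies to the
process started from $y$ at any time $t_0$ and rescaled as
$\eps^{-1/2}(x^\eps(t_0+\eps\,\cdot)-y)$. It shows that all conditional moments of
$\lambda_i$ and $\zeta_i$ given $\sF_{\tau_i}$ are bounded. It also shows that
$W_2(\mu^\eps_{t_0+\eps t},\mu^\eps_{t_0})\le C\sqrt\eps$ for bounded $t$, uniformly in
$t_0$.

We claim that, for $r$ and $\eps$ small, $\mE[\zeta_i|\sF_{\tau_i}]\ge c_0$ on
$\{|x^\eps(\tau_i)-\xi|<r\}$. If not, the strong Markov property gives $\eps_n\to0$,
starting times $t_n$ and starting points $y_n\in\partial D$, $y_n\to\xi$, for which the
corresponding expectation is less than $c_0$. Along a subsequence the initial triples
converge to some $e=(s,G,K)$, and $e\in\sE(\Gamma(\xi))$ by (b). The rescaled drift is
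$O(\sqrt{\eps_n})$. By (A1) and the bounds above, the rescaled diffusion coefficient
tends to $G$, locally uniformly in time and in $L^2$. By Lemma \ref{stab}, the
expectations converge to $(b_p+\sT u-u)(e)\ge2c_0$. This contradiction proves the claim.

Choose $c>0$ so small that $\mE[\zeta_i-c\lambda_i|\sF_{\tau_i}]\ge c$ on the same event,
and let $m_i$ be $\zeta_i-c\lambda_i$ minus its conditional mean. By Burkholder's
inequality, a sum of $N$ consecutive $m_i$ has twelfth moment at most $CN^6$. Hence
\begin{align*}
P\Big(\exists j\le T/\eps,\ \exists N\ge1:\ \Big|\sum_{i=j}^{j+N-1}m_i\Big|>cN+\eps^{-1/4}\Big)
&\le\frac C\eps\sum_{N\ge1}\frac{N^6}{(cN+\eps^{-1/4})^{12}}\le C\eps^{1/4},\\
P\big(\exists i\le T/\eps:\ \lambda_i>\eps^{-1/4}\big)&\le C\eps^2 .
\end{align*}
Outside these two events, sum $\zeta_i-c\lambda_i$ over the blocks contained in $[s,t]$.
The sum is at least $-\eps^{-1/4}$, and the terms with $u$ telescope. At most two other
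blocks overlap $[s,t]$. Multiplying by $\sqrt\eps$, we obtain \eqref{key} with the error
$C\eps^{1/4}$.
\end{proof}

Let $U$ be relatively open in $D$, and let (S) hold on $U\cap\partial D$. Consider all
pairs $(\xi,p)$ with $\xi\in U\cap\partial D$ and $p$ admissible for $\Gamma(\xi)$. By
the Lindel\"of property we can fix a sequence of them, $(\xi_j,p_j)$, with constants
$r_j,c_j$ from Lemma \ref{path}, such that the sets
$\mB(\xi_j,r_j)\times\mB(p_j,c_j/b_H)$ cover all these pairs. Suppose that $x,Y,\ell$ are
continuous, $\ell$ is nondecreasing, $\dif Y=\gamma\,\dif\ell$ with $|\gamma|\le b_H$, and
for every $j$
\begin{equation}\label{lim}
\la p_j,Y(t)-Y(s)\ra\ge c_j(\ell(t)-\ell(s))\quad\text{whenever }
x([s,t])\subset\mB(\xi_j,r_j).
\end{equation}
Then $\la p_j,\gamma(t)\ra\ge c_j$ for $\dif\ell$-a.e.\ $t$ with $x(t)\in\mB(\xi_j,r_j)$.
By the covering property, for $\dif\ell$-a.e.\ $t$ with $x(t)\in U\cap\partial D$,
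\begin{equation}\label{pos}
\la p,\gamma(t)\ra>0\quad\text{for every $p$ admissible for }\Gamma(x(t)).
\end{equation}
The next lemma excludes fast sliding along the boundary. It uses a time change in the
manner of Kurtz \cite{K}.

\begin{lem}\label{slide}
For $U$ as above, every compact $Z\subset U$ and all $\eta,T>0$,
\[
\lim_{h\to0}\limsup_{\eps\to0}P\big(\exists t\le T:\ x^\eps(t)\in Z,\
\ell^\eps(t+h)-\ell^\eps(t)\ge\eta\big)=0 .
\]
\end{lem}

\begin{proof}
We may take $\eta$ so small that all points of $D$ within distance $b_H\eta$ of $Z$
belong to $U$. If the assertion fails, there is $\delta>0$ such that, for each $h=1/n$,
the event has probability greater than $\delta$ for arbitrarily small $\eps$. Choose such
an $\eps_n\le1/n$ for which, with probability greater than $1-\delta/2$, \eqref{key}
holds on $[0,T+1]$ for the first $n$ pairs $(\xi_j,p_j)$. Since $f$ and $g$ are bounded,
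some compact subset of $C([0,T+1];\mR^m)$ contains each $w^\eps$ with probability
greater than $1-\delta/2$. For every $n$ we can therefore pick a sample path with all
three properties. Denote it by $(x_n,Y_n,\ell_n)$, and let $t_n$ be a time as in the
event.

For $0\le a\le\eta$, let $\theta_n(a)$ be the first $t\ge t_n$ with
$\ell_n(t)-\ell_n(t_n)=a$, and put $\hat Y_n(a)=Y_n(\theta_n(a))-Y_n(t_n)$. The functions
$\hat Y_n$ are $b_H$-Lipschitz, and $x_n(\theta_n(a))\in\partial D$ for $a>0$. Since
$\theta_n(\eta)-t_n\le1/n$ and the inputs are equicontinuous,
\[
x_n(t)=x_n(t_n)-\hat Y_n(\ell_n(t)-\ell_n(t_n))+o(1)
\quad\text{uniformly on }[t_n,\theta_n(\eta)].
\]
Along a subsequence we obtain a Lipschitz curve $\hat x=\hat x(0)-\hat Y$ in
$U\cap\partial D$ which satisfies \eqref{lim} with $\ell(a)=a$. Take $a\in(0,\eta)$ at
which $\hat Y$ is differentiable and \eqref{pos} holds. By (S), some
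$v\in\conv\Gamma(\hat x(a))$ is admissible, so $\la v,\hat Y'(a)\ra>0$. But $v$ is an
outer normal at $\hat x(a)$. Hence $\la v,\hat x(\cdot)\ra$ is maximal at $a$, and
$\la v,\hat Y'(a)\ra=0$, a contradiction.
\end{proof}

\begin{thm}\label{tight}
Assume {\rm(A1)--(A3)}, and let {\rm(S)} hold at every boundary point of the convex body
$D$. For every $T$ and every sequence $\eps_n\to0$, the triples
$(x^{\eps_n},Y^{\eps_n},\ell^{\eps_n})$ are tight in $C([0,T];\mR^{2m+1})$. For every
limit point $(x,Y,\ell)$, the pair $(x,Y)$ is a weak solution of \eqref{av}.
\end{thm}

\begin{proof}
Lemma \ref{slide} with $Z=U=D$ shows that $(\ell^{\eps_n})$ is tight. Since
$|\dif Y^\eps|\le b_H\dif\ell^\eps$ and $x^\eps=w^\eps-Y^\eps$, the triples are tight. By
Skorohod's representation theorem we may assume that, along a subsequence, they converge
almost surely and uniformly, together with their Brownian motions, to $(x,Y,\ell,B)$.
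Then $B$ is a Brownian motion for the filtration generated by the limit. As $D$ is
bounded, $\sup_{t\le T}W_2(\mu^{\eps_n}_t,\mu_t)\to0$. The integrands therefore converge
uniformly and boundedly, the integrals converge in probability, and \eqref{av} holds.

In the limit, $\ell$ grows only when $x\in\partial D$, and $\dif Y=\gamma\,\dif\ell$ with
$|\gamma|\le b_H$. Lemma \ref{path} gives \eqref{lim} almost surely, and hence
\eqref{pos}. Let $t$ satisfy \eqref{pos}, and suppose that
$\gamma(t)\notin\mathcal C(x(t))$. Then some $p_0$ is nonnegative on $\mathcal C(x(t))$
and has $\la p_0,\gamma(t)\ra<0$. Adding to $p_0$ a small positive multiple of an
admissible vector, we contradict \eqref{pos}.
\end{proof}

\begin{thm}\label{strong}
Assume {\rm(A1)--(A3)}. Suppose that $m=2$ and $F$ is convex, or that $F^2$ is a
quadratic form. Then, for every convex body $D$ and every $x_0\in D$, Eq.\,\eqref{av} has
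a pathwise unique strong solution $x$. For every $T$, $\ell^\eps(T)$ is bounded in
probability as $\eps\to0$, and
\[\lim_{\eps\to0}\mE\sup_{t\le T}|x^\eps(t)-x(t)|^2=0.\]
\end{thm}

\begin{proof}
We verify (S), and we find a norm $\Psi$, smooth away from $0$, such that for
$y,n\ne0$
\begin{equation}\label{mono}
\la y,n\ra\ge0\quad\Longrightarrow\quad\la\nabla\Psi(y),\nabla F(n)\ra\ge0 .
\end{equation}
The use of a norm adapted to the directions of reflection goes back to Dupuis and Ishii
\cite{DI}. Let $\Gamma'$ be a nonempty compact subset of an open hemisphere.

Suppose that $F^2(p)=\la Qp,p\ra$. The minimizer $v$ of $F$ on $\conv\Gamma'$ satisfies
$\la v,Qn\ra\ge\la v,Qv\ra>0$ on $\Gamma'$, so it is admissible. The norm
$\Psi(y)=\la Q^{-1}y,y\ra^{1/2}$ satisfies \eqref{mono}.

Suppose that $m=2$ and $F$ is convex. Let $O$ be the rotation by $\pi/2$, so that
$\det(p,q)=\la Op,q\ra$. By analyticity, the curve $\{F=1\}$ contains no segment. Thus
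$\nabla F(p)$ and $\nabla F(q)$ are parallel only if $p$ and $q$ are, and
$\det(\nabla F(p),\nabla F(q))$ has a constant sign on the connected set
$\{\det(p,q)>0\}$. If $p$ maximizes $F$ on the unit circle and $q=Op$, its value is
$F(p)F(q)>0$. Hence
\begin{equation}\label{sign}
\operatorname{sign}\det(\nabla F(p),\nabla F(q))=\operatorname{sign}\det(p,q).
\end{equation}
If $\Gamma'$ is not a singleton, let $n_1,n_2$ be its first and last points on the
half-circle. By \eqref{sign} and Cramer's rule, each $\nabla F(n)$, $n\in\Gamma'$, is a
nonnegative combination of $\nabla F(n_1)$ and $\nabla F(n_2)$. Strict convexity gives
$|\la n_i,\nabla F(n_j)\ra|<F(n_i)$ for $i\ne j$. So $n_1/F(n_1)+n_2/F(n_2)$ is
admissible, and a positive multiple of it lies in $\conv\Gamma'$. Let $\Psi(y)=F(Oy)$,
the antinorm of the dual of $F$ (see \cite{MS}). Then
$\la\nabla\Psi(y),\nabla F(n)\ra=\det(\nabla F(n),\nabla F(Oy))$ has the sign of
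$\det(n,Oy)=\la n,y\ra$, which proves \eqref{mono}.

In both cases, let $(x,Y)$ and $(x',Y')$ solve \eqref{av} with the same filtration and
Brownian motion. The function $\Psi^4$ is $C^2$. By \eqref{mono}, the terms with $\dif Y$
and $\dif Y'$ in It\^o's formula for $\Psi^4(x-x')$ are nonpositive. Since
$W_2^4(\mu_s,\mu_s')\le\mE|x(s)-x'(s)|^4$, assumption (A1) gives
\[\mE|x(t)-x'(t)|^4\le C\int_0^t\mE|x(s)-x'(s)|^4\dif s,\]
so $x=x'$. Now take two sequences $\eps_n,\eps_n'\to0$. By the proof of Theorem
\ref{tight}, every joint limit point of $(x^{\eps_n},x^{\eps'_n},B)$ consists of two
solutions with the same filtration and Brownian motion, and these coincide. Hence
$x^\eps$ is Cauchy in probability in $C([0,T];\mR^m)$. Its limit is adapted to $B$ and
solves \eqref{av}. Since $D$ is bounded, the convergence holds in mean square.
\end{proof}

\begin{cor}\label{ratio}
If $m=2$ and $b_H/a_H\le3+2\sqrt2$, the conclusion of Theorem \ref{strong} holds.
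\end{cor}

\begin{proof}
Differentiating \eqref{F}, we find
\begin{equation}\label{hess}
\frac{\la\nabla^2F(p)a,a\ra}{F(p)}=
\int_0^1\frac{\la Ha,a\ra\la Hp,p\ra-2\la Hp,a\ra^2}{\la Hp,p\ra^2}\dif t
+\Big(\int_0^1\frac{\la Hp,a\ra}{\la Hp,p\ra}\dif t\Big)^2 .
\end{equation}
Since $\nabla^2F(p)p=0$, it suffices to consider $a\perp p$. Wielandt's inequality then
gives
\[
\la Hp,a\ra^2\le\Big(\frac{b_H-a_H}{b_H+a_H}\Big)^2\la Ha,a\ra\la Hp,p\ra
\le\frac12\la Ha,a\ra\la Hp,p\ra .
\]
So $F$ is convex.
\end{proof}

The same constant is known from convexity questions for products of quadratic forms
\cite{Z}. Example \ref{plane} shows that it cannot be increased here.

\section{Trapping at a vertex}

This section proves the converse of Theorem \ref{strong}. After a translation we take
$x_0=0$. Let $\sG_1$ be the compact set of the values of $g$ at points of, and measures
on, $\bar\mB(0,1)$. As in \cite{VW}, the behaviour at the vertex is decided by the degree
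of a homogeneous test function.

\begin{lem}\label{lyap}
Let $n_1,\dots,n_m$ be linearly independent, and suppose that every nonempty proper
subset of $\{n_i/|n_i|\}$ is an S-set. Let
$D_\infty=\{x:\la n_i,x\ra\le0\text{ for all }i\}$, and let $D\subset\bar\mB(0,1)$ be a
simplex cut from $D_\infty$ by a hyperplane. Suppose that $\phi$ is smooth near
$D_\infty\setminus\{0\}$ and positively homogeneous of degree $\beta>1$, and that on
$D_\infty\setminus\{0\}$
\begin{equation}\label{test}
\phi>0,\qquad\Tr(GG^*\nabla^2\phi)<0\ \ (G\in\sG_1),\qquad
\la\nabla\phi(x),\nabla F(n_i)\ra>0\ \text{ if }\la n_i,x\ra=0 .
\end{equation}
Then $\ell^\eps(T)\to\infty$ in probability for every $T>0$. If $\beta>2$, then also
$\sup_{t\le T}|x^\eps(t)|\to0$ in probability.
\end{lem}

\begin{proof}
Write $\mathcal L=\frac12\Tr(gg^*\nabla^2)+\la f,\nabla\ra$. By homogeneity and
\eqref{test}, there is $r_0>0$ such that $D$ and $D_\infty$ agree in $\mB(0,2r_0)$ and
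$\mathcal L\phi\le0$ on $U=\{x\in D:0<|x|<2r_0\}$. Condition (S) holds on
$U\cap\partial D$. Let $\chi\ge0$ be smooth and nondecreasing, constant on $[0,1]$, with
$\chi(a)=a$ for $a\ge2$. For small $\rho>0$, the function
$\phi_\rho=\rho^\beta\chi(\rho^{-\beta}\phi)$ is smooth on $D$, and
\begin{equation}\label{gen}
\phi_\rho(0)\le2\rho^\beta,\qquad
\mathcal L\phi_\rho\le C\rho^{\beta-2}1_{\{|x|\le C\rho\}}\quad\text{on }D\cap\mB(0,2r_0).
\end{equation}
Fix $\delta\le r_0$. Let $\tau$ be the minimum of $T$ and the exit time of $x^\eps$ from
$\mB(0,\delta)$, and put $A(t)=\int_0^t\la\nabla\phi_\rho(x^\eps),\dif Y^\eps\ra$. We
claim that, for fixed $\rho$,
\begin{equation}\label{bdry}
P\Big(\inf_{t\le\tau}A(t)\le-\rho^\beta\Big)\to0\qquad(\eps\to0).
\end{equation}
Up to time $\tau$, only times at which $x^\eps$ is in
$Z=\{x\in\partial D:\phi(x)\ge\rho^\beta,\ |x|\le r_0\}$ contribute to $A$. Let $Z'$ be a
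compact neighbourhood of $Z$ in $U$. By Lemma \ref{slide},
$X^\eps=\int_0^T1_{Z'}(x^\eps)\dif\ell^\eps$ is bounded in probability as $\eps\to0$.
Given $\eta>0$, cover $Z$ by finitely many balls $\mB(\xi,r/2)$, $\xi\in Z$, such that
Lemma \ref{path} holds for $\xi$, $p=\nabla\phi(\xi)$ and $r$, the set $D\cap\mB(\xi,r)$
lies in $Z'$, and $|\nabla\phi_\rho-\nabla\phi_\rho(\xi)|\le\eta$ on this set. By Lemma
\ref{slide} and the tightness of $w^\eps$, there is $h>0$ such that, for small $\eps$ and
with probability at least $1-\eta$, the following holds: whenever $s\le T$ and
$x^\eps(s)\in Z$, the path stays in one of the balls $\mB(\xi,r)$ during $[s,s+h]$. The
contributing times are covered by at most $T/h+1$ non-overlapping intervals of this kind.
Since $\nabla\phi_\rho(\xi)$ is a nonnegative multiple of $\nabla\phi(\xi)$, \eqref{key}
gives
\[\inf_{t\le\tau}A(t)\ge-b_H\eta X^\eps-C(T/h+1)\eps^{1/5}\]
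with probability at least $1-\eta-o(1)$. Letting $\eps\to0$ and then $\eta\to0$ proves
\eqref{bdry}.

Let $\sigma\le T$ be a stopping time, possibly depending on $\eps$. Apply It\^o's formula
to $\phi_\rho(x^\eps)$, stopped at the minimum of $\sigma$, $\tau$ and the first time $A$
reaches $-\rho^\beta$. For $\rho$ much smaller than $\delta$, \eqref{gen} and \eqref{bdry}
give
\begin{equation}\label{exit}
\limsup_{\eps\to0}P\Big(\sup_{t\le\sigma}|x^\eps(t)|\ge\delta\Big)\le
\frac C{\delta^\beta}\Big(\rho^\beta+\rho^{\beta-2}\limsup_{\eps\to0}
\mE\int_0^\sigma1_{\{|x^\eps|\le C\rho\}}\dif t\Big).
\end{equation}
If $\beta>2$, take $\sigma=T$ and let $\rho\to0$. This proves the second assertion.

For the first, take $\sigma=T\wedge\inf\{t:\ell^\eps(t)>M\}$. The function
$(a^2+|x|^2)^{1/2}$ is convex and $1$-Lipschitz, and its Hessian is at least $I/(3a)$ on
$\bar\mB(0,a)$. It\^o's formula and (A3) give
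\[\mE\int_0^\sigma1_{\{|x^\eps|\le a\}}\dif t\le C(M,T)\,a\qquad(a>0).\]
The right side of \eqref{exit} is therefore $O(\rho^{\beta-1})$, so the left side is
zero. On the event $\{\ell^\eps(T)\le M,\ \sup_{t\le\sigma}|x^\eps(t)|<\delta\}$ we have
$\int_0^\sigma1_{\{|x^\eps|\le\delta\}}\dif t=T$. Hence
$\limsup_{\eps\to0}P(\ell^\eps(T)\le M)\le C(M,T)\delta/T$, and $\delta$ is arbitrary.
\end{proof}

In dimension at least three, the trap comes from a prism in which the averaged reflection
pushes steadily along the axis. The next lemma constructs the normals of this prism. It
is a local counterpart of Blaschke's characterization of ellipsoids by their planar shadow
boundaries. Put $\Phi=F^2/2$ and $J=\nabla\Phi=F\nabla F$. Then $J(\lambda p)=\lambda J(p)$
for all real $\lambda\ne0$.

\begin{lem}\label{prism}
Let $m\ge3$, and suppose that $F^2$ is not a quadratic form. Then there are
$n_1,\dots,n_m$ such that
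\begin{itemize}
\item[\rm(i)] $\sum_in_i=0$, and any $m-1$ of these vectors are linearly independent;
\item[\rm(ii)] $\sum_{i,j}\lambda_i\lambda_j\la n_i,J(n_j)\ra>0$ for every
$\lambda\in\mR^m\setminus\{0\}$ with a zero coordinate;
\item[\rm(iii)] $J(n_1),\dots,J(n_m)$ are linearly independent.
\end{itemize}
\end{lem}

\begin{proof}
If $q_0$ minimizes $\Phi$ on the unit sphere, then $\Phi(p)\ge\Phi(q_0)|p|^2$ with equality
at $q_0$, so $\nabla^2\Phi(q_0)$ is positive definite. By analyticity, $\nabla^3\Phi$ does
not vanish on any open set. We can thus fix $q$ at which $Q=\nabla^2\Phi(q)$ is positive
definite and $\Theta=\nabla^3\Phi(q)\ne0$. Homogeneity gives $J(q)=Qq$ and
$\Theta(q,\cdot,\cdot)=0$. By Taylor's formula,
\begin{equation}\label{taylor}
J(q+\eta a)=Q(q+\eta a)+\tfrac12\eta^2\Theta(a,a,\cdot)+O(\eta^3).
\end{equation}
In this proof, orthogonality and spheres refer to the inner product $\la Q\cdot,\cdot\ra$.
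The cubic form $\Theta(a,a,a)$ is odd and not identically zero on $q^\perp$. The unit
sphere of $q^\perp$ is connected because $m\ge3$, so the form has a nonzero tangential
derivative somewhere on it. Hence there are orthogonal $a,u\in q^\perp$ with
$\Theta(a,a,u)\ne0$.

Let $V=\{q,u\}^\perp$, which has dimension $m-2$. Take for $a_1,\dots,a_m\in V$ the points
$-a,0,a$ and $m-3$ vectors completing $a$ to a basis of $V$. Then the $m$ vectors
\begin{equation}\label{cols}
(1,\ a_i,\ \Theta(a_i,a_i,u))\in\mR\times V\times\mR
\end{equation}
are linearly independent. After a small perturbation of the $a_i$ in $V$ this remains true,
and in addition any $m-1$ of the vectors $(1,a_i)$ are independent. There is then a
relation $\sum_ic_i(1,a_i)=0$ with all $c_i\ne0$. Put
\[n_i=c_i(q+\eta a_i),\]
with $\eta>0$ small. Property (i) is clear.

By \eqref{taylor} and $\Theta(q,\cdot,\cdot)=0$, we have
$\la n_i,J(n_j)\ra=\la n_i,Qn_j\ra+O(\eta^3)$. If $\lambda$ has a zero coordinate, then
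$|\sum_i\lambda_in_i|\ge\eta|\lambda|/C$. The sum in (ii) is thus at least
$(\eta^2/C-C\eta^3)|\lambda|^2$, which proves (ii).

Finally, pair $J(q+\eta a_i)=J(n_i)/c_i$ with $q/\la Qq,q\ra$, with $\eta^{-1}$ times an
orthonormal basis of $V$, and with $2\eta^{-2}u$. By \eqref{taylor}, the resulting
coordinate vectors tend to \eqref{cols} as $\eta\to0$. This proves (iii).
\end{proof}

We can now prove the converse of Theorem \ref{strong}.

\begin{thm}\label{trap}
Assume {\rm(A1)--(A3)}, and let $x_0\in\mR^m$.
\begin{itemize}
\item[\rm(i)] If $m=2$ and $F$ is not convex, there is a triangle $D$ with vertex $x_0$
such that $\ell^\eps(T)\to\infty$ in probability for every $T>0$.
\item[\rm(ii)] If $m\ge3$ and $F^2$ is not a quadratic form, there is a simplex $D$ with
vertex $x_0$ such that, for every $T>0$, $\ell^\eps(T)\to\infty$ in probability and
\[\lim_{\eps\to0}\mE\sup_{t\le T}|x^\eps(t)-x_0|^2=0.\]
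\end{itemize}
Consequently, the hypothesis on $F$ in Theorem \ref{strong} is necessary and sufficient for
its conclusion.
\end{thm}

\begin{proof}
(i) The function $\Phi$ is not convex, so $Q=\nabla^2\Phi(q)$ has a negative eigenvalue for
some $q\ne0$. Since $\la Qq,q\ra=2\Phi(q)>0$, there is $a$ with $\la Qq,a\ra=0$ and
$\la Qa,a\ra<0$. Put $n_\pm=\pm q+\eta a$ and $p=-a$. For small $\eta>0$,
\[\la p,J(n_\pm)\ra=-\eta\la Qa,a\ra+O(\eta^2)>0 .\]
As $p=-(n_++n_-)/(2\eta)$, we have $\la p,x\ra>0$ at all nonzero points of the wedge
$D_\infty=\{x:\la n_\pm,x\ra\le0\}$. For small $\delta>0$, the function
$\phi_1(x)=\la p,x\ra-\delta|x|$ therefore satisfies the first and third conditions in
\eqref{test}. By (A3), $\Tr(GG^*\nabla^2\phi_1)\le-\delta a_g/|x|$. For
$\phi=\phi_1^\beta$,
\[
\Tr(GG^*\nabla^2\phi)=\beta\phi_1^{\beta-2}
\big(\phi_1\Tr(GG^*\nabla^2\phi_1)+(\beta-1)|G^*\nabla\phi_1|^2\big),
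\]
which is negative if $\beta>1$ is close to $1$. Singletons are S-sets, so Lemma \ref{lyap}
applies.

(ii) Take $n_1,\dots,n_m$ from Lemma \ref{prism}. They span a hyperplane $W$. Let $\theta$
be a unit normal of $W$, and let $\pi_W$ be the orthogonal projection on $W$. By Lemma
\ref{prism}(iii), there is an open set of vectors $p$ with $\la p,J(n_i)\ra>0$ for all $i$.
Choose one with $\la p,\theta\ra\neq0$. After changing the sign of $\theta$ if necessary
and rescaling $p$, we have $\la p,\theta\ra=1$. For $\delta>0$ put
\[
n_i^\delta=n_i-\delta\theta,\qquad D_\infty=\{x:\la n_i^\delta,x\ra\le0\text{ for all }i\}.
\]
The $n_i^\delta$ are linearly independent, and $D_\infty$ is the cone over
$\theta+\delta\Sigma$, where $\Sigma=\{y\in W:\la n_i,y\ra\le1\text{ for all }i\}$ is a
bounded simplex.

For small $\delta$, the matrix $M=(\la n_i^\delta,J(n_j^\delta)\ra)_{i,j}$ inherits the
property in Lemma \ref{prism}(ii). Let $\lambda$ and $\lambda'$ range over the probability
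vectors supported by a given nonempty proper set of indices. By the minimax theorem,
\[
\max_\lambda\min_{\lambda'}\la\lambda,M\lambda'\ra
=\min_{\lambda'}\max_\lambda\la\lambda,M\lambda'\ra
\ge\min_{\lambda'}\la\lambda',M\lambda'\ra>0 .
\]
Thus some nonnegative combination of the corresponding $n_i^\delta$ is admissible for them.
Hence every nonempty proper subset of the unit normals is an S-set.

Consider the cubic form
\[\phi(x)=\la p,x\ra^3-N\la p,x\ra\,|\pi_Wx|^2 .\]
At $x=\theta$ we have $\phi=1$, $\nabla\phi=3p$ and $\nabla^2\phi=6pp^*-2N\pi_W$. By (A3) we
can fix $N$ so that $\Tr(GG^*\nabla^2\phi(\theta))<0$ for all $G\in\sG_1$. By continuity
and homogeneity, \eqref{test} holds for small $\delta$. Lemma \ref{lyap} with $\beta=3$ and
the boundedness of $D$ complete the proof.
\end{proof}

\begin{exa}
Let $m\ge3$, $0<\delta<1$ and $H(t)=\operatorname{diag}(1+\delta\cos2\pi t,1,\dots,1)$. Then
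$\bar H=I$, while
\[F^2(p)=\tfrac12\Big(|p|^2+\sqrt{|p|^4-\delta^2p_1^4}\Big).\]
For $p=(s,1,0,\dots,0)$ the radicand is $(1+(1-\delta)s^2)(1+(1+\delta)s^2)$, which has four
simple complex roots. So $F^2$ is not a quadratic form. Take $f=0$ and $g=I$. Replacing $H$
by $\bar H$ would give normally reflected Brownian motion. Yet, however small $\delta$ is,
there is a simplex in which the solution started at a suitable vertex converges to that
vertex.
\end{exa}

\begin{exa}\label{plane}
Let $m=2$, let $h$ be smooth and $1$-periodic with mean zero, and let
\[H(t)=\begin{pmatrix}1&h(t)\\h(t)&c\end{pmatrix},\qquad\max h^2<c.\]
At $q=(1,0)$, \eqref{F} and \eqref{hess} give $F(q)=1$, $\nabla F(q)=q$ and
$\partial_{22}F(q)=c-2\int_0^1h^2$.

Take $c=1$. Then $b_H/a_H=(1+\max|h|)/(1-\max|h|)$. Any value of this ratio above
$3+2\sqrt2$ allows $\int_0^1h^2>1/2$, and then $F$ is not convex. By Theorem \ref{trap}(i),
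the constant in Corollary \ref{ratio} is optimal.

A larger ratio produces trapping in the plane as well. Take $g=I$, $c=3$ and
$\int_0^1h^2>2$. The eigenvalues of $H$ are $2\pm\sqrt{1+h^2}$, so this is possible with any
ratio above $7+4\sqrt3$. Now $\kappa:=-\partial_{22}F(q)>1$. The wedge
$\{|x_1|\le\eta x_2\}$ has the normals $n_\pm=(\pm1,-\eta)$, and
$\nabla F(n_\pm)=(\pm1,\kappa\eta)+O(\eta^2)$. Choose $2<\beta<1+\kappa$ and
$\beta(\beta-1)<2N<\beta\kappa$, and put $\phi=x_2^\beta-Nx_1^2x_2^{\beta-2}$. On the section
$x_2=1$ of the wedge,
\[
\Delta\phi=\beta(\beta-1)-2N+O(\eta^2),\qquad
\la\nabla\phi(\pm\eta,1),\nabla F(n_\pm)\ra=(\beta\kappa-2N)\eta+O(\eta^2).
\]
For small $\eta$, Lemma \ref{lyap} shows that, in a triangle cut from this wedge, the
solution started at the apex converges to the apex.
\end{exa}

\end{document}
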